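# Decentralized Event Detection: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-detecting multi-agent MDPs describe sensors that collaborate to detect moving targets whose state is known to all of them. We study the decentralized problem, in which each agent acts on its own history of noisy reports, and determine how well it can be approximated in polynomial time. For *every* finite family of detection rules, submodular or not, the best ratio equals the integrality gap of a simple linear program. A randomized planner comes arbitrarily close to this ratio, and exceeding it is NP-hard. When the $d$ sensors around a location must all scan it, the ratio is exactly $1-e^{-1/d}$, with running time polynomial in the horizon and in the numbers of agents, targets and locations. When any $d\ge2$ out of at most $D$ sensors suffice, and sensors have boundedly many scan directions, the ratio is $\Theta(1/(d+\log D))$.

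## 1 Introduction

Decentralized POMDPs model teams whose members act on different information. Solving them is NEXP-complete [Bernstein *et al.*, 2002], and approximating them is also intractable [Rabinovich *et al.*, 2003]. Research has therefore turned to structured domains, especially sensor networks [Nair *et al.*, 2005].

Kumar and Zilberstein [2009] introduced event-detecting multi-agent MDPs (eMMDPs), in which a target is detected when $d$ sensors scan its location together and early detections are worth more. They obtained a factor-2 approximation for policies that see the joint state. Their running time is exponential in the number of targets and in the induced width of the network. They proposed looking for decentralized models that admit similar guarantees.

Later guarantees rely on rewards that are submodular across agents, together with decoupled dynamics or bounded curvature [Kumar *et al.*, 2017; Chen *et al.*, 2026; Zolfimoselo *et al.*, 2026]. Collaborative detection is not submodular across agents, since one scan is worthless without the others. A sensor must predict where its partners will scan, and this depends on what they believe about it.

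We determine the approximability of the decentralized problem. As in eMMDPs, information about the targets comes from trackers that are unaffected by the scans. Unlike in eMMDPs, this information is private and noisy. The benchmark is the best history-dependent decentralized policy. There are three results.

- **A complete classification (Theorem 1).** For every finite family of detection rules, the polynomial-time approximation threshold is the integrality gap of one linear program. This holds both for early detection and for additive tracking rewards, on arbitrary interaction graphs.
- **Collaborative detection (Theorem 4).** If each location needs all of its $d$ sensors, the threshold is $1-e^{-1/d}$, even when the number of actions is unbounded. For $d=2$ it is about $0.393$. Thus no analogue of the factor 2 survives decentralization.
- **Overlapping sensors (Theorem 5).** If any $d\ge2$ out of at most $D$ sensors suffice, the threshold is $\Theta(1/(d+\log D))$. With unbounded overlap, no constant factor is possible.

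The closest earlier results concern constraint satisfaction. Raghavendra [2008] showed, assuming the Unique Games Conjecture, that a semidefinite program gives the optimal ratio for explicitly listed constraints. Yoshida [2011] showed that the basic linear program is optimal for constant-query algorithms, and Fei *et al.* [2025] proved a streaming counterpart. The latter two lower bounds limit access to the input. Ours holds for all polynomial-time algorithms that are given the whole model, and it needs no conjecture about unique games. The key step hides a coordination device in the observations, in such a way that deciding whether the device works is NP-hard.

Our planners evaluate an iterative method recursively, only at the histories where it is needed. Cetin *et al.* [2025] use this idea for a single decision maker. Our general rounding step adapts the variable folding of Raghavendra and Steurer [2009] and Yoshida [2011].

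## 2 Decentralized eMMDPs

Let $A$ be a set of $m$ actions. A *rule* is a rational-valued function $f:A^{r'}\to[0,1]$, of some arity $r'$, that is not identically zero. An instance over a family $\mathcal F$ of rules consists of the following.

- There are $n$ agents and a horizon $T$, given in unary.
- There is a set of targets, which follow independent finite Markov chains.
- At each step, before acting, every agent receives a private *report* about every target. Reports are independent given the states, and the law of a report depends on the state of its target.
- For each target, time and state, there is either no test or one *test*. A test applies a rule $f\in\mathcal F$ to the current actions $a$ of specified distinct agents. It succeeds with probability $f(a)$, using an independent coin.
- Target $i$ has rewards $R_i^1\ge\dots\ge R_i^T\ge0$. We set $R_i^{T+1}=0$.

Transition and report probabilities are explicit rational tables. They may depend on time but not on actions. Under the *detection* objective, target $i$ pays $R_i^t$ if its first successful test is at time $t$. Under the *tracking* objective, every successful test pays.

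In a *$(d,D)$ sensor network*, the actions are locations, and each location has between $d$ and $D$ sensors. The test for a target at $l$ succeeds if at least $d$ of the sensors of $l$ select $l$. This is the eMMDP rule. Random detection failures are modeled by a bit in the target's state that cancels the test.

### 2.1 Policies and their value

A *decision point* $v$ consists of a *slot* (an agent and a time) and that agent's reports up to that time. A policy $\pi$ assigns an action to each decision point. Agents do not communicate and are not told the outcomes of tests. We write $V(\pi)$ for the exact expected reward and $\mathrm{OPT}$ for its maximum. Unlike the product formula of Kumar and Zilberstein, $V$ accounts for the dependence between a target's positions at different times.

Policies have exponential size, so a planner must describe them implicitly. A *$\rho$-planner* is a randomized polynomial-time algorithm that outputs one program per agent. Each program computes the agent's action from its history and private coins in polynomial time, and the overall expected reward is at least $\rho\cdot\mathrm{OPT}$. Randomization cannot give more than $\mathrm{OPT}$.

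A class of instances has *threshold* $\rho$ if, for every fixed $\varepsilon>0$:

1. it has a $(\rho-\varepsilon)$-planner;
2. if $\rho+\varepsilon\le1$, approximating $\mathrm{OPT}$ within ratio $\rho+\varepsilon$ is NP-hard, and a $(\rho+\varepsilon)$-planner would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

Both objectives can be written in one form. An *event system* is a finite set of decision points, each belonging to a slot, together with a finite list of *events* $E$ of weights $\mu_E>0$. An event is a nonempty list of tests at distinct times. A test $\tau$ at time $t$ applies a rule $f_\tau$ to decision points in distinct slots of time $t$. We set
$$F_E(\pi)=1-\prod_{\tau\in E}\bigl(1-f_\tau(\pi)\bigr),\qquad V(\pi)=\sum_E\mu_EF_E(\pi).$$

Every instance gives an event system. There is an event for each trajectory $\omega$ of states and reports, each target $i$ and each time $u$. For detection, it has weight $\Pr(\omega)(R_i^u-R_i^{u+1})$ and contains the tests of $i$ up to time $u$. For tracking, it has weight $\Pr(\omega)R_i^u$ and contains only the test at time $u$. Empty and weightless events are dropped.

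**Lemma 1.** *Given a decision point $v$, one can compute the total weight of the events containing $v$, and sample one in proportion to its weight, in expected polynomial time. This remains true if we bound the number of tests in the event or prescribe the location of the test containing $v$.*

*Proof.* Fix $i$ and $u$. The conditions prescribe some reports of one agent, restrict the state of target $i$ at one time, and bound a count of tests. Add this counter to the chain of $i$. The forward recursion for hidden Markov models, run on each chain, gives the probability of the conditions. Draw $(i,u)$ according to the resulting weights. Then draw the state sequences by backward sampling, and the remaining reports from their tables. □

### 2.2 A linear relaxation

A *fractional policy* $x$ gives each decision point a distribution $x_v$ on $A$. Let $\phi_E(x)$ be the largest expectation of $F_E$ over all couplings of the distributions $x_v$, $v\in E$. Define
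$$\mathrm{LP}=\max_x\sum_E\mu_E\,\phi_E(x)\ \ge\ \mathrm{OPT}.$$
This is the basic linear program of constraint satisfaction. It describes a mediator who knows the event and correlates the actions, while keeping the distribution of each action a function of that agent's own history.

Let $\alpha_{\rm det}(\mathcal F)$ be the infimum of $\mathrm{OPT}/\mathrm{LP}$ over all event systems with rules in $\mathcal F$. Let $\alpha_{\rm tr}(\mathcal F)$ be the infimum over systems with one test per event.

**Theorem 1.** *For every finite action set and finite family $\mathcal F$ of rules, detection has threshold $\alpha_{\rm det}(\mathcal F)$ and tracking has threshold $\alpha_{\rm tr}(\mathcal F)$.*

The theorem follows from Theorems 2 and 3 below. As an example, take the rule that rewards two agents for choosing different bits. Its tracking threshold is $1/2$, the linear programming gap of Max-Cut. The improvement that semidefinite programming gives for explicit graphs is therefore unavailable in planning.

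### 2.3 Hardness of approximation

We use the following result of Austrin and Khot [2011, Theorem 1.1], in its gap form and amplified by a constant tensor power. For every $C>1$ there is $\gamma>0$ such that, given a binary linear code of length $N$ and an integer $w\ge\gamma N$, it is NP-hard to distinguish minimum distance at most $w$ from minimum distance at least $Cw$.

**Lemma 2.** *Fix $0<\delta<1$. Given a list of vectors in $\mathbb F_2^\nu$, with $g$ uniform on the list, it is NP-hard to distinguish:*

- *Yes: some $s\ne0$ has $\Pr[\langle s,g\rangle=1]\le\delta$.*
- *No: every $s\ne0$ has $|\mathbb E(-1)^{\langle s,g\rangle}|\le\delta$.*

*Proof.* Take $C=\delta^{-2}$ and a generator matrix of full row rank. Append $N$ zero columns, so that every codeword has relative weight at most $1/2$. Put $\beta=w/(2N)$. We may assume $Cw\le N$, since otherwise the code cannot be a No instance. Hence $\beta\le\delta/2$.

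Let $g$ be the sum of $t=\lfloor\delta/\beta\rfloor$ independent uniform columns. Since $t\le2/\gamma$, the list has polynomial size. In the Yes case, a union bound gives probability at most $t\beta\le\delta$. In the No case, every bias lies between $0$ and $(1-2C\beta)^t\le e^{-C\delta}\le\delta$. □

**Theorem 2.** *Fix $\varepsilon>0$ and an event system $\Gamma$ of total weight 1. Given a one-target detection instance with the rules of $\Gamma$, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge\mathrm{LP}(\Gamma)-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}\le\mathrm{OPT}(\Gamma)+\varepsilon,$$
*provided these ranges are disjoint. If $\Gamma$ has one test per event, the same holds for tracking.*

*Proof.* By continuity, assume the weights are rational. Choose an optimal fractional policy $x$ and optimal couplings whose probabilities are all multiples of $1/Q$. For each $v$, fix a map $\lambda_v:[Q]\to A$ that takes each value $a$ exactly $Qx_v(a)$ times.

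Write the coupling for $E$ as a list of $Q$ equally likely joint actions. Its marginals are the $x_v$. So there are permutations $\sigma_{E,v}$ of $[Q]$ such that the $u$-th joint action is $(\lambda_v(\sigma_{E,v}(u)))_{v\in E}$.

*Construction.* Let $n$ be the number of slots of $\Gamma$, and create one agent per slot. Choose an integer $B$ and then $\delta>0$ so that
$$Q^22^{-B}+nQB\delta\le\varepsilon,\qquad nm\delta\le\varepsilon.$$
Take an instance of Lemma 2. The environment draws an event $E$ with probability $\mu_E$. Independently, it draws a uniform array $X$ in the group $\mathbb G=(\mathbb F_2^\nu)^{Q\times B}$. For each $v\in E$, the agent of $v$ is told $v$ and the array $Y_v$ given by
$$Y_v[\sigma_{E,v}(u),b]=X[u,b]+g_{v,u,b}.$$
Here the $g_{v,u,b}$ are independent draws from the list. The other agents receive blank reports.

The arrays are delivered over $\nu$ steps, one vector coordinate per step. The state stores $E$, the list indices of the at most $nQB$ noise vectors, and the current $QB$ bits of $X$. These bits are drawn afresh at each step. Since $n$, $Q$ and $B$ are constants, the chain has polynomially many states. A test of $E$ at time $t$ is run at step $\nu+t$, and all rewards are 1.

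*Yes case.* Each agent applies $\langle s,\cdot\rangle$ to every entry of its array and reads each row as a $B$-bit number. It finds a row $w$ with the largest number and plays $\lambda_v(w)$.

Let $u^*$ be the row obtained in the same way from $X$, with ties broken at random. It is uniform and independent of $E$. Except with probability $nQB\delta+Q^22^{-B}$, all noise vectors are orthogonal to $s$ and there are no ties. Then the agent of $v$ finds $w=\sigma_{E,v}(u^*)$, so the agents play the optimal coupling. The value is at least $\mathrm{LP}(\Gamma)-\varepsilon$.

*No case.* Fix any policy. Let $h_{v,a}:\mathbb G\to\{0,1\}$ indicate the arrays on which an agent told $v$ plays $a$ at its test. Let $\bar h_{v,a}$ be the mean of this function, and let $\tilde h_{v,a}$ be its convolution with the noise.

Every nontrivial Fourier coefficient of the noise on $\mathbb G$ has absolute value at most $\delta$. By Parseval's identity,
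$$\|\tilde h_{v,a}-\bar h_{v,a}\|_1\le\|\tilde h_{v,a}-\bar h_{v,a}\|_2\le\delta,$$
where the norms use the uniform distribution.

Given $E$ and $X$, the agents act independently. The agent of $v$ plays $a$ with probability $\tilde h_{v,a}$ evaluated at a row permutation of $X$, and this permuted array is uniform. So, given $E$, the joint action is within total variation distance $nm\delta$ of independent draws from the distributions $\bar h_{v,\cdot}$. These distributions do not depend on $E$, so they form a randomized policy for $\Gamma$. The value is at most $\mathrm{OPT}(\Gamma)+\varepsilon$. □

Choosing $\Gamma$ near the infimum gives the NP-hardness in Theorem 1. The total reward in these instances lies in $[0,1]$. Repeatedly running and simulating a planner with a better ratio would therefore separate the two cases in BPP.

## 3 An optimal planner for every family of rules

**Theorem 3.** *Let $\mathcal F$ be finite, and let $\alpha$ be $\alpha_{\rm det}(\mathcal F)$ or $\alpha_{\rm tr}(\mathcal F)$ according to the objective. For every fixed $\varepsilon>0$ there is an $(\alpha-\varepsilon)$-planner.*

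The proof has three steps. We remove events with many tests, solve the relaxation locally, and round it without communication.

Let $r$ be the largest arity in $\mathcal F$, let $\theta=m^{-r}\min_{f\in\mathcal F}\max_af(a)$, and let $\mu=\sum_E\mu_E$. Uniform actions pass any test with probability at least $\theta$, so
$$\mathrm{OPT}\ge\theta\mu.\tag{1}$$

### 3.1 Removing long events

The final policy *explores*: it replaces each action independently, with probability $\varepsilon$, by a uniform one. Given the original actions, the tests of an event then succeed independently, each with probability at least $\varepsilon^r\theta$.

Choose $h$ with $(1-\varepsilon^r\theta)^h\le\varepsilon$. For tracking, take $h=1$. Call an event *short* if it has at most $h$ tests, and *long* otherwise. After exploration, every long event has expected payoff at least $1-\varepsilon$.

Exploration preserves at least a fraction $1-r\varepsilon$ of the payoff of any event. Indeed, the first test that would have succeeded is left untouched with at least that probability.

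Let $H(x)=\sum_{E\text{ short}}\mu_E\phi_E(x)$. Then
$$\mathrm{OPT}\le\sum_{E\text{ long}}\mu_E+\max_xH(x).\tag{2}$$

### 3.2 Solving the relaxation locally

Since $F_E\ge0$, the marginal equalities defining $\phi_E$ can be relaxed to upper bounds, because leftover mass can be coupled arbitrarily. Linear programming duality gives
$$\phi_E(x)=\min\Bigl\{\sum_{v\in E}\langle p_v,x_v\rangle:\ p_v\in[0,1]^A,\ \sum_{v\in E}p_v(a_v)\ge F_E(a)\text{ for all }a\Bigr\}.\tag{3}$$
The dual variables can be capped at 1 because $F_E\le1$. Thus $\phi_E$ is concave and 1-Lipschitz in $\ell_1$. Let $p(E,x)$ be the lexicographically first minimizer.

**Lemma 3.** *For fixed $\delta>0$, a random string of polynomial length determines a fractional policy $\bar x$ with $\mathbb EH(\bar x)\ge\max H-\delta\mu$. Each $\bar x_v$ is computable from the string in polynomial time.*

*Proof.* Let $w_v$ be the weight of the short events containing $v$. Points with $w_v=0$ keep the uniform distribution. Draw $K$ independent seeds, where $K$ is a perfect square. Let $E_v^k$ be the short event containing $v$ that Lemma 1 produces from seed $k$. All decision points use the same seeds.

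Start from uniform $x^0$. Let $x_v^{k+1}$ be the Euclidean projection onto the simplex of
$$x_v^k+K^{-1/2}p_v^k,\qquad p_v^k=p_v(E_v^k,x^k).$$
Let $y$ maximize $H$. As in Zinkevich [2003], we have
$$\|x_v^{k+1}-y_v\|^2\le\|x_v^k-y_v\|^2-2K^{-1/2}\langle p_v^k,y_v-x_v^k\rangle+m/K.$$
Summing gives $\sum_{k<K}\langle p_v^k,y_v-x_v^k\rangle\le2m\sqrt K$.

Seed $k$ is independent of $x^k$. By linearity of expectation and (3),
$$\mathbb E\Bigl[\sum_vw_v\langle p_v^k,y_v-x_v^k\rangle\Bigm|x^k\Bigr]=\sum_{E\text{ short}}\mu_E\sum_{v\in E}\langle p_v(E,x^k),y_v-x_v^k\rangle\ge H(y)-H(x^k).$$
Let $\bar x$ be the average of $x^0,\dots,x^{K-1}$. Since $\sum_vw_v\le rh\mu$, concavity gives $\mathbb EH(\bar x)\ge H(y)-2mrh\mu/\sqrt K$. A constant $K$ makes this loss at most $\delta\mu/2$. Cutting the sampler off after polynomially many steps changes its law by an arbitrarily small constant in total variation. This costs at most another $\delta\mu/2$.

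To compute $x_v^{k+1}$, sample $E_v^k$ and recursively compute $x^k$ at its at most $rh$ decision points, which include $v$. The recursion tree has constant size. □

### 3.3 Rounding without communication

**Lemma 4.** *For fixed $\delta>0$, there is a polynomial-time procedure that chooses the action at $v$ from $x_v$, the slot of $v$ and shared random bits, such that $\mathbb EF_E\ge\alpha\phi_E(x)-\delta$ for every $x$ and every short event $E$.*

*Proof.* Let $\mathcal N$ be a finite net of the simplex, and let $J$ be an integer. Form *template* decision points $(y,j,t)\in\mathcal N\times[J]\times[J]$, where $(j,t)$ is the slot. Let $x^*$ give each template point its own distribution $y$.

Consider the finite zero-sum game in which one player chooses a policy $\pi$ on the template points and the other chooses a short event $E$ on them. The payoff is $F_E(\pi)-\alpha\phi_E(x^*)$. Any distribution over events is an event system. By the definition of $\alpha$, some $\pi$ has nonnegative expected payoff against it. By the minimax theorem, one distribution over $\pi$ has nonnegative expected payoff against every event. This distribution does not depend on the instance, so a dyadic approximation of it can be built into the planner.

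The planner draws $\pi$, and draws an independent uniform tag in $[J]$ for each agent and each time. At $v$, the agent rounds $x_v$ to the nearest $y\in\mathcal N$ and plays $\pi(y,j,t)$, where $j$ and $t$ are the tags of its slot.

The agents and times of a short event receive distinct tags except with probability at most $2(rh)^2/J$. When they do, the event maps to a template event with the same payoff function. Since $\phi_E$ is Lipschitz, a fine net and a large $J$ prove the lemma. □

*Proof of Theorem 3.* Round the policy of Lemma 3 by Lemma 4, and then explore. The expected value is at least
$$(1-\varepsilon)\sum_{E\text{ long}}\mu_E+(1-r\varepsilon)(\alpha\max H-2\delta\mu).$$
Take $\delta=\varepsilon\theta$. By (1) and (2), this is at least $(\alpha-(r+2)\varepsilon)\mathrm{OPT}$. Rescale $\varepsilon$. □

## 4 Collaborative sensor networks

We now compute the thresholds for the eMMDP rule, starting with $D=d$. Theorem 3 treats the number of actions as a constant. In this case a different planner removes that restriction.

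**Theorem 4.** *For fixed $d$, the class of all $(d,d)$ sensor networks has threshold $1-e^{-1/d}$ for detection and $1/d$ for tracking.*

The proof occupies Sections 4.1–4.4.

### 4.1 Agreeing on a location

A *coordinate* $c=(v,l)$ is a decision point together with a location. A test $\tau$ is now a set of $d$ coordinates with the same location, and it succeeds if all of them are selected. We keep only coordinates that occur in some event. For a positive vector $x$ on these coordinates, define
$$z_\tau(x)=\Bigl(\sum_{c\in\tau}\frac1{x_c}\Bigr)^{-1},\qquad \ell_E(x)=\sum_{\tau\in E}z_\tau(x).$$
Both functions are concave, since the harmonic mean is.

We round with exponential clocks, a standard form of correlated sampling [Kleinberg and Tardos, 2002; Moulton and Jiang, 2018]. At planning time, draw an independent exponential variable $\xi_{t,l}$ for each time and location. At a decision point $v$ of time $t$, the agent selects the $l$ that minimizes $\xi_{t,l}/x_{v,l}$.

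**Lemma 5.** *If $\sum_lx_{v,l}\le\beta$ at each decision point of $\tau$, then $\tau$ succeeds with probability at least $z_\tau(x)/\beta$.*

*Proof.* Let $l$ be the location of $\tau$, and treat missing coordinates as zero. The test succeeds when $\xi_{t,l'}>\xi_{t,l}\max_vx_{v,l'}/x_{v,l}$ for every $l'\ne l$. This has probability
$$\Bigl(1+\sum_{l'\ne l}\max_v\frac{x_{v,l'}}{x_{v,l}}\Bigr)^{-1}\ge\Bigl(\sum_v\frac\beta{x_{v,l}}\Bigr)^{-1}.\qquad\square$$

For detection, put $\psi(\ell)=1-e^{-\ell}$, and define a *price* by $p(\ell)=e^{-\ell}$ for $\ell\le1$ and $p(\ell)=1/(e\ell)$ for $\ell\ge1$. For tracking, put $\psi(\ell)=\ell$ and $p=1$.

In both cases $0<p\le1$ and $\ell p(\ell)$ is concave. Also $\log p$ is convex, and hence so is $\sqrt p$. Finally,
$$\psi(\ell)\ge\psi(y)+(\ell-y)p(\ell)\qquad(0\le y\le1).\tag{4}$$
For tracking, and for $\ell\le1$, this is concavity of $\psi$. For detection with $\ell>1$, use $\psi(y)\le\psi(1)+(y-1)/e$. It bounds the right side by $1-1/(e\ell)\le\psi(\ell)$.

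### 4.2 A multiplicative algorithm

Let $c$ be a coordinate in the test $\tau$ of event $E$. Define
$$q_{E,c}=p(\ell_E)\Bigl(\frac{z_\tau}{x_c}\Bigr)^2,\qquad g_c=\sum_{E\ni c}\mu_Eq_{E,c},\qquad G_v=\sum_{c\text{ at }v}x_cg_c.$$
Thus $g_c$ is the marginal gain of $c$ at the current prices. Since $\sum_{c\in\tau}z_\tau/x_c=1$, we have
$$\sum_{c\in\tau}\sqrt{q_{E,c}}=\sqrt{p(\ell_E)},\qquad\sum_vG_v=\sum_E\mu_E\ell_Ep(\ell_E).\tag{5}$$

Fix $\varepsilon\le1/10$. Set $B=d/\varepsilon$, $\eta=\varepsilon/B$ and $K=\lceil\ln(2m)/(\eta\varepsilon)\rceil$. A superscript $k$ denotes evaluation at $x^k$.

> **Algorithm 1.** Start with $x_c^0=1/m$. For $k=0,\dots,K-1$, update every coordinate $c=(v,l)$ by
> $$x_c^{k+1}=x_c^k(1-\eta+\eta u_c^k),$$
> where $u_c^k$ is any number satisfying
> $$(1-\varepsilon)\min\{B,\ g_c^k/G_v^k\}\le u_c^k\le\min\{B,\ (1+\varepsilon)g_c^k/G_v^k+\varepsilon\}.\tag{6}$$
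> Return the average $\bar x$ of $x^0,\dots,x^{K-1}$.

The next lemma shows that these $O(\log m)$ rounds suffice, however many histories there are.

**Lemma 6.** *Every iterate has $\sum_lx_{v,l}^k\le(1+\varepsilon)/(1-\varepsilon)$, and*
$$\sum_E\mu_E\psi(\ell_E(\bar x))\ge\bigl(\psi(1/d)-O(\varepsilon)\bigr)\mathrm{OPT}.$$

*Proof.* By (6), a total mass $M$ at $v$ becomes at most $(1-\eta+\eta\varepsilon)M+\eta(1+\varepsilon)$. The first claim follows by induction.

Write $\operatorname{avg}$ for the average over $k<K$. For $0\le u\le B$, the bound $\ln(1+w)\ge w-w^2$, valid for $|w|\le1/2$, gives
$$\ln(1-\eta+\eta u)\ge\eta\bigl((1-\varepsilon)u-1-\varepsilon\bigr).$$
Since $x_c^K/x_c^0\le2m$, summing over the rounds yields
$$\operatorname{avg}\min\{B,\ g_c^k/G_v^k\}\le\beta:=\frac{1+2\varepsilon}{(1-\varepsilon)^2}<2.$$
Let $\chi_c^k$ indicate that $g_c^k\le BG_v^k$. It vanishes in at most a fraction $2/B$ of the rounds.

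Put $b_{E,c}=\operatorname{avg}\bigl(\chi_c^k\sqrt{q_{E,c}^k}\bigr)$. The triangle inequality in $L^2(\mu)$, followed by Cauchy–Schwarz, gives
$$\sum_{E\ni c}\mu_Eb_{E,c}^2\le\Bigl(\operatorname{avg}\chi_c^k\sqrt{g_c^k}\Bigr)^2\le\operatorname{avg}\frac{\chi_c^kg_c^k}{G_v^k}\cdot\operatorname{avg}G_v^k\le\beta\operatorname{avg}G_v^k.\tag{7}$$

Let $\bar\ell_E=\operatorname{avg}\ell_E^k$. By (5), the bound $q_{E,c}\le1$ and the convexity of $\sqrt p$, every test $\tau\in E$ satisfies $\sum_{c\in\tau}b_{E,c}\ge\sqrt{p(\bar\ell_E)}-2\varepsilon$. Hence
$$\sum_{c\in\tau}b_{E,c}^2\ge\frac{p(\bar\ell_E)-4\varepsilon}{d}.\tag{8}$$

Fix an optimal policy. Set $y_E=1/d$ if it passes a test of $E$, and $y_E=0$ otherwise. Sum (7) over the coordinates it selects, of which there is at most one per decision point. By (8), (5) and the concavity of $\ell p(\ell)$,
$$\sum_E\mu_Ey_Ep(\bar\ell_E)\le\beta\sum_E\mu_E\bar\ell_Ep(\bar\ell_E)+4\varepsilon\,\mathrm{OPT}.$$

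Let $\Psi=\sum_E\mu_E\psi(\bar\ell_E)$. Sum (4) with $y=y_E$ and $\ell=\bar\ell_E$, and use the last display. Since $\ell p(\ell)\le\psi(\ell)$, which is (4) at $y=0$, we get
$$\Psi\ge\bigl(\psi(1/d)-4\varepsilon\bigr)\mathrm{OPT}-(\beta-1)\Psi.$$
Finally, $\beta=1+O(\varepsilon)$, and $\ell_E(\bar x)\ge\bar\ell_E$ by concavity. □

### 4.3 Complexity

A direct recursive evaluation of Algorithm 1 branches polynomially in every round, which takes quasi-polynomial time. We reduce the cost to a constant factor per round by discarding most samples at early rounds, where they are cheap. Kapralov *et al.* [2020] use a related idea for matchings.

A *$\delta$-estimate* of a positive number is within a factor $1+\delta$ of it with probability at least $1-\delta$. A positive sequence is *$C$-slow* if its consecutive ratios lie in $[1/C,C]$. Put $C=128$.

**Lemma 7.** *Let $\delta\le1/(4C^2)$.*

*(a) Let $Y_0,Y_1,\dots$ be a random $C$-slow sequence with $Y_0\in[1/W,1]$. Suppose that generating $Y_j$, given any past, takes expected time at most $t_j$. Then a $\delta$-estimate of $\mathbb EY_k$ takes expected time*
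$$O(\delta^{-3})\Bigl(WC^{2k}t_0+\sum_{j=1}^kC^{2(k-j+1)}t_j\Bigr).\tag{9}$$

*(b) For each value of a random index $\iota$, let $y_\iota^0,y_\iota^1,\dots$ be a deterministic 64-slow sequence with $y_\iota^0\in[1/W,1]$. Suppose that drawing $\iota$ and computing $y_\iota^0$ within a factor $1+\delta$ takes expected time $t_0$. Suppose that for $j\ge1$ and every $\iota$, a $\delta$-estimate of $y_\iota^j$ takes expected time at most $t_j$. Then an $O(\delta)$-estimate of $\mathbb E_\iota y_\iota^k$ takes expected time (9).*

*Proof.* (a) A trial survives step 0 with probability $Y_0$, and step $j$ with probability $Y_j/(CY_{j-1})\in[C^{-2},1]$. It is abandoned as soon as it fails. It survives through step $j$ with probability $s_j=\mathbb EY_j/C^j$.

Run independent trials until $M=\Theta(\delta^{-3})$ of them have survived step $k$. The number $N$ of trials is a sum of $M$ geometric variables. By Chebyshev's inequality, $C^kM/N$ is a $\delta$-estimate. By Wald's identity, the expected cost is $O(M/s_k)(t_0+\sum_js_{j-1}t_j)$. Now use $1/s_k\le WC^{2k}$ and $s_{j-1}/s_k\le C^{2(k-j+1)}$.

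(b) Draw $\iota$, and let $Y_0\in[1/W,1]$ approximate $y_\iota^0$. Let $Y_j$ be the point of $[Y_{j-1}/C,\,CY_{j-1}]$ nearest to a fresh estimate of $y_\iota^j$. Put $\Delta_j=\max\{Y_j/y_\iota^j,\ y_\iota^j/Y_j\}-1$.

If the estimate is accurate, then $\Delta_j\le\max\{\delta,\Delta_{j-1}/2\}$, because $Y$ may move by a factor 128 while $y_\iota$ moves by at most 64. In all cases, $1+\Delta_j\le C^2(1+\Delta_{j-1})$. So, given $\iota$,
$$\mathbb E\Delta_j\le\delta+\tfrac12\mathbb E\Delta_{j-1}+\delta C^2(1+\mathbb E\Delta_{j-1}).$$
Hence $\mathbb E\Delta_j=O(\delta)$ uniformly in $j$. Thus $\mathbb EY_k=(1\pm O(\delta))\,\mathbb E_\iota y_\iota^k$, and (a) applies. □

**Lemma 8.** *For fixed $d$ and $\varepsilon$, there is a run of Algorithm 1 for which every $\bar x_c$ can be estimated within a factor $1+\varepsilon$, with any inverse-polynomial failure probability, in polynomial time.*

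*Proof.* We define random variables $X_c^k$ and deterministic vectors $x^k=\mathbb EX^k$ together, by induction on $k$. Let $X_c^0=1/m$ and
$$X_c^{k+1}=X_c^k\bigl(1-\eta+\eta\min\{B,U\}\bigr).$$
Here $U$ is a fresh $\varepsilon/(2B)$-estimate of $g_c^k/G_v^k$, a quantity defined at the deterministic vector $x^k$. Then $u_c^k=\mathbb E\min\{B,U\}$ satisfies (6). By independence, the vectors $x^k$ form a run of Algorithm 1.

The sequences $X_c$, $x_c$, $z_\tau$, $\ell_E$ and $p(\ell_E)$ are 2-slow. Therefore $q_{E,c}$ and $x_cq_{E,c}$ are 64-slow. The initial values of $x_c$, $z_\tau$, $q_{E,c}$ and $x_cq_{E,c}$ can be computed directly, and they lie in $[1/W,1]$ for $W=3Tmd^2$. We obtain $U$ through five layers, each available for all rounds $j\le k$.

1. Estimate $x_c^j$ by Lemma 7(a).
2. Estimate $z_\tau^j$ from $d$ such estimates.
3. Estimate $\ell_E^j$ by Lemma 7(b), using a uniform test of $E$ as the index.
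4. Combine these to estimate $q_{E,c}^j$ and $x_c^jq_{E,c}^j$.
5. Estimate $g_c^k$ and $G_v^k$ by Lemma 7(b). Each is a known total weight times an average over events supplied by Lemma 1.

If layer 1 gives $\delta$-estimates, then $U$ is an $O(d\delta)$-estimate. Errors do not accumulate over the rounds, because $x^k$ is defined to be $\mathbb EX^k$. So a constant $\delta=\delta(d,\varepsilon)$ suffices, and estimates need only constant relative precision.

Let $P$ be a polynomial that bounds $W$ times the cost of sampling an event and doing the arithmetic of one step. Let $\Lambda\ge2C^2$. Suppose that for every $j\le k$, the step producing $X_c^j$ takes expected time at most $\Lambda^jP$. The sum in (9) is then geometric. So each layer turns costs $O(\Lambda^jP)$ into costs $O(\Lambda^jP)$, with constants independent of $j$ and $\Lambda$.

The step producing $X_c^{k+1}$ therefore costs at most $c_0\Lambda^kP$, where $c_0$ depends only on $d$ and $\varepsilon$. Taking $\Lambda=\max\{c_0,2C^2\}$ closes the induction. Since $K=O(\log 2m)$, the cost $\Lambda^KP$ is polynomial. Cut long runs off using Markov's inequality, take medians of repeated estimates, and average over $k$. □

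The planner draws the clocks to polynomial precision. At decision point $v$, the agent estimates all the $\bar x_{v,l}$ using fresh private coins, with total failure probability at most $\varepsilon/d$. It then applies the clocks to its estimates.

By Lemma 5, each test succeeds with probability at least $(1-O(\varepsilon))z_\tau(\bar x)$. The tests of one event occur at distinct times, so they succeed independently. The event therefore has expected payoff at least $(1-O(\varepsilon))\psi(\ell_E(\bar x))$. Lemma 6 now gives the planners claimed in Theorem 4.

### 4.4 Tightness

Take $M$ locations and an integer $q$. A *list for $l$* is a $q$-tuple with $l$ planted at a uniform position and independent uniform locations elsewhere.

Consider an event system with $d$ agents and $q$ times. At each time, an independent uniform location is tested, and each agent receives an independent list for it. A decision point consists of a slot and its list.

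We claim that $\mathrm{LP}=1$. Let $x_v$ choose a uniform position of the list. For the coupling, draw $t^*$ uniformly from $[q]$. At time $t$, every agent chooses its planted position shifted cyclically by $t-t^*$. The marginals are correct, and the test at time $t^*$ succeeds.

Now fix a policy and a slot. Let $P(l)$ be the probability that the agent selects $l$, given that $l$ is tested. Unconditionally, the list is uniform and the planted position is independent of it. If the list has no repeats, any choice is correct with probability at most $1/q$. So every set $S$ of locations of density $u$ satisfies
$$\mathbb E_l\bigl[P(l)\mathbf 1_S(l)\bigr]\le\frac{1-(1-u)^q}{q}+\frac{q^2}M=\int_0^u(1-w)^{q-1}dw+\frac{q^2}M.\tag{10}$$
This is a form of the inequality of Border [1991]. Taking $S=\{P>s\}$ gives
$$\mathbb E(P-s)_+\le\int_0^1\bigl((1-w)^{q-1}-s\bigr)_+dw+\frac{q^2}M.$$
For $d\ge2$, integrate against $d(d-1)s^{d-2}$ over $[0,1]$ to obtain
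$$\mathbb EP^d\le\zeta:=\frac1{d(q-1)+1}+\frac{dq^2}M.$$
For $d=1$, this is (10) with $u=1$.

Given the location, the agents act independently. By Hölder's inequality, each test succeeds with probability at most $\zeta$. Different times are independent, so $\mathrm{OPT}\le1-(1-\zeta)^q$. This tends to $1-e^{-1/d}$ as $M\to\infty$ and then $q\to\infty$. With only one time, $\mathrm{LP}\ge1/q$ and $\mathrm{OPT}\le\zeta$, which gives the ratio $1/d$ in the limit.

Apply Theorem 2 to these systems. Its instances use a separate group of $d$ agents for each time. Giving each group its own copy of the $M$ locations makes them $(d,d)$ sensor networks. This completes the proof of Theorem 4. □

For $d=2$, the hard networks have one target and a constant number of disjoint pairs of sensors. Small induced width, which makes the eMMDP algorithm efficient, does not help here.

### 4.5 Overlapping sensors

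**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all $2\le d\le D$ and both objectives. For every fixed $b$, the $(d,D)$ networks with at most $b$ locations per sensor have a $c_1/(d+\log D)$-planner. For sufficiently large $b$, achieving any fixed ratio above $c_2/(d+\log D)$ is NP-hard.*

*Proof.* *The planner.* Color the locations with $bD$ colors so that locations sharing a sensor differ, and use the colors as actions. The family of rules is then finite. By Theorem 3, it suffices to round an arbitrary fractional policy $x$.

Put $\kappa=1/(10(1+\ln D))$. At each time, draw a shared uniform $U_l\in(0,1]$ for each color $l$. Decision point $v$ gives $l$ the *score* $S=\kappa x_v(l)/U_l$. If $S\ge1/D$, it privately *marks* $l$ with probability $\min\{1,S\}$. It selects its marked color of highest score, or any color if none is marked.

Integrating over the shared variables gives two facts about the colors other than a fixed $l$:

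- $v$ marks one of them with probability at most $\kappa(1+\ln D)=1/10$;
- one of them has score at least $s$ with probability at most $\kappa/s$.

Consider a test of color $l$ whose best coupling succeeds with probability $z>0$. Put $y_v=x_v(l)$. Whenever that coupling succeeds, at least $d$ sensors select $l$, so $\sum_v\min\{y_v,z\}\ge dz$. Condition on any value
$$U_l\le u_0:=\frac z{200(d+1+\ln D)}.$$

Call $v$ *strong* if $y_v\ge z/20$. A strong sensor has score at least 1 and marks $l$. It prefers another color with probability at most $U_l/y_v\le1/(10d)$. So any given set of at most $d$ strong sensors all select $l$, except with probability $1/10$. If there are $d$ strong sensors, this suffices.

Otherwise there are $d-a$ of them, with $a\ge1$. The remaining sensors have $\sum y_v\ge az$. Those among them with $y_v\ge z/(2D)$ have total at least $az/2$, and each marks $l$ independently with probability at least $20y_v/z$. The expected number of these marks is at least $10a$. By Chebyshev's inequality, there are at least $2a$ marks except with probability $1/6$. By Markov's inequality, at least half of these sensors mark nothing else, except with probability $1/5$.

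The three failure probabilities sum to less than $1/2$. So the test succeeds with probability at least $u_0/2=\rho z$, where $\rho=1/(400(d+1+\ln D))$. This shows $\alpha_{\rm tr}\ge\rho$. Different times are rounded independently, and $\phi_E$ is at most both 1 and the sum of the values $z$ of its tests. Hence $\alpha_{\rm det}\ge1-e^{-\rho}\ge\rho/2$.

*Hardness.* Section 4.4 already rules out ratios above $1/d$. Let $I=\lfloor\log_2(D/d)\rfloor$, and suppose $I\ge1$. We build a system with one time and $D$ agents, using lists of length $q=D$.

For each $i=0,\dots,I-1$, include events of total weight $2^i$, generated as follows. A uniform location is tested. Each agent independently receives a list for it with probability $2^{-i}$, and a blank otherwise. The index $i$ is not revealed.

Let $x_v$ again choose a uniform list position, and be arbitrary on blanks. If $N$ agents receive lists, form $\lfloor N/d\rfloor$ disjoint groups of size $d$. Using different cyclic shifts, the groups select the tested location on disjoint events of probability $1/D$ each. Since $\mathbb E\lfloor N/d\rfloor\ge2^{-i}D/(2d)$, we get $\mathrm{LP}\ge I/(2d)$.

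Fix a policy. The at most $D$ locations selected on blanks contribute $o(1)$ as $M\to\infty$. Let $\lambda(l)=\sum_jP_j(l)$, where $P_j$ is defined as in Section 4.4 for agent $j$ when it has a list. By (10), $\mathbb E\lambda\le2$ for $M\ge D^3$.

For any other tested location $l$, the number $Z$ of agents selecting it has $\mathbb E\,Z(Z-1)\le(2^{-i}\lambda(l))^2$. Put $w_i=2^{-i}\lambda(l)/d$. Since $d(d-1)\ge d^2/2$, we have $\Pr[Z\ge d]\le\min\{1,2w_i^2\}$. Summing two geometric series gives, for $\lambda(l)>0$,
$$\sum_i2^i\min\{1,2w_i^2\}=\frac{\lambda(l)}d\sum_i\min\{1/w_i,\ 2w_i\}\le\frac{6\lambda(l)}d.$$
Thus $\mathrm{OPT}\le12/d+o(1)$, and the gap is at most $24/I+o(1)$. Normalize the weights and apply Theorem 2. Since $d+\log D=O(d+I)$, the two hardness bounds together prove the claim. □

## 5 Conclusion

When agents receive private reports about an environment they do not control, one linear program determines what efficient planning can guarantee. Its gap is attainable for every finite family of local rules, and it is NP-hard to exceed. For the collaborative rule of eMMDPs, the threshold is $1-e^{-1/d}$ when each location has exactly $d$ sensors, and it falls to order $1/(d+\log D)$ as coverage overlaps.

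The planners establish these thresholds but are not designed for practical use, since their running times grow very quickly as $\varepsilon$ decreases. The analysis also requires reports that do not depend on actions. It remains open what happens when a scan determines what a sensor sees next, or when detections are announced to the team.

## References

[Austrin and Khot, 2011] P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. In *ICALP*, 2011. arXiv:1010.1481.

[Bernstein *et al.*, 2002] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27:819–840, 2002.

[Border, 1991] K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59:1175–1187, 1991.

[Cetin *et al.*, 2025] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

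[Chen *et al.*, 2026] W. Chen, C. Qian, S. Xing, Y. Zhou, and V. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.

[Fei *et al.*, 2025] Y. Fei, D. Minzer, and S. Wang. A dichotomy theorem for multi-pass streaming CSPs. arXiv:2509.11399, 2025.

[Kapralov *et al.*, 2020] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*, 2020.

[Kleinberg and Tardos, 2002] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49:616–639, 2002.

[Kumar and Zilberstein, 2009] A. Kumar and S. Zilberstein. Event-detecting multi-agent MDPs: Complexity and constant-factor approximation. In *IJCAI*, pages 201–207, 2009.

[Kumar *et al.*, 2017] R. R. Kumar, P. Varakantham, and A. Kumar. Decentralized planning in stochastic environments with submodular rewards. In *AAAI*, 2017.

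[Moulton and Jiang, 2018] R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. In *ICDM*, 2018.

[Nair *et al.*, 2005] R. Nair, P. Varakantham, M. Tambe, and M. Yokoo. Networked distributed POMDPs: A synthesis of distributed constraint optimization and POMDPs. In *AAAI*, pages 133–139, 2005.

[Rabinovich *et al.*, 2003] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein. The complexity of multiagent systems: The price of silence. In *AAMAS*, 2003.

[Raghavendra, 2008] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[Raghavendra and Steurer, 2009] P. Raghavendra and D. Steurer. How to round any CSP. In *FOCS*, 2009.

[Yoshida, 2011] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. In *STOC*, 2011. arXiv:1006.3368.

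[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[Zolfimoselo *et al.*, 2026] Y. Zolfimoselo, N. Geroliminis, and M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.
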